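# What Is the Adversary's Uncertainty Worth? Differentially Private Twins of Noiselessly Private Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two questions about privacy notions that rely on the adversary's uncertainty. How much utility can such a notion gain over differential privacy? Can that utility be had in a form that composes? We answer both, up to logarithmic factors, for independent records with a known distribution and for every utility that is a sum over respondents.

Our main result applies to any algorithm on $n$ i.i.d. records that is private against an adversary who knows only the distribution. When it is preceded by sampling at a rate of order $1/\log^2 n$, the algorithm has a *twin* that satisfies pure differential privacy. The twin has the same output distribution. Its output also has the same joint distribution with each single record, up to any prescribed inverse-polynomial error. Its budget is $O(\log n)$ times the budget that the sampled algorithm is guaranteed against the weak adversary. No bound depends on the number of possible records or outputs. The same method determines the best utility attainable under differential privacy for every centered additive task, up to logarithmic factors. On the negative side, the sampling step cannot be dropped, pairs of records cannot be matched, and the twin must depend on the distribution.

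## 1. Introduction

A curator holds one record from each of $n$ respondents and publishes the output of an algorithm. Differential privacy [9] protects each record from an adversary who knows all the others. Real adversaries usually know less, and Li, Qardaji and Su [14] asked how a curator can profit from this. They showed that the uncertainty created by sampling makes a deterministic $k$-anonymization private. They also argued that notions resting on uncertainty are unlikely to compose.

Many such notions have been studied [1, 3, 8, 12, 13, 15]. They admit algorithms that differential privacy forbids, such as exact counts and majority votes. But admitting more algorithms is different from achieving more. Our first question is whether the additional algorithms achieve anything that differentially private ones cannot. Our second is whether their usefulness can be kept without giving up composition.

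We consider an adversary who knows that the records are independent, knows their distributions, and has seen none of them. We call an algorithm *marginally private* if its output barely changes this adversary's belief about any one record. This is a very weak requirement. Publishing the XOR of two uniform bits meets it perfectly, although anyone who knows one bit learns the other.

So we cannot hope to show that a marginally private algorithm is itself differentially private. We replace it by another algorithm whose output has the same relation to each single record. This preserves every utility that adds up over respondents, including social welfare, empirical risk, and squared error on a workload of counting queries.

Our contributions are the following.

- **Every marginally private algorithm has a differentially private twin after sampling.** Suppose an algorithm on $n$ i.i.d. records is marginally private with parameter $\epsilon\le1$. Run it on a sample taken at rate $\beta\le c/\log^2 n$ from a larger dataset. The result has a twin that satisfies pure $O(\beta\epsilon\log n)$-differential privacy (Theorem 6). Thus amplification by sampling [14] extends, in this sense, to algorithms with no differential privacy at all. Twins compose even when the originals do not.

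- **Uncertainty is worth at most a polylogarithmic factor.** Keep the dataset and the budget fixed, and allow the records to have different distributions. Then a single differentially private algorithm retains a $1/O(\log n+\epsilon\log^2 n)$ fraction of the original's advantage, for all additive utilities at once (Theorem 7). This yields a formula for the best differentially private utility (Corollary 8).

- **At fixed relative precision, only a constant factor is lost.** For small $\epsilon$, and without sampling, budget $O(\epsilon/\eta^2)$ suffices to reproduce the records' influence on the output with relative root-mean-square error $\eta$ (Theorem 9).

Section 2 gives the definitions and three limits on any result of this kind. Section 3 presents the results. Section 4 covers earlier work and Section 5 concludes. The two longer proofs are in the appendix.

## 2. Privacy Against an Uncertain Adversary

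### 2.1 Differential Privacy

Record $i$ takes values in a finite set $\mathcal X_i$. Two datasets are neighbors if they differ in one record. Algorithms are randomized and have finite range.

**Definition 1 ($\epsilon$-DP [9]).** An algorithm $A$ satisfies $\epsilon$-DP if $\Pr[A(x)=y]\le e^\epsilon\Pr[A(x')=y]$ for all neighbors $x,x'$ and all $y$.

### 2.2 Marginal Privacy

Let $X=(X_1,\dots,X_n)$ have independent entries, where $X_i$ has a distribution $P_i$ of full support. Write $P$ for the distribution of $X$, put $Y=A(X)$, and write $\pi$ for the distribution of $Y$. We discard outputs of probability zero.

**Definition 2 ($(\epsilon,\delta)$-MP).** An algorithm satisfies $(\epsilon,\delta)$-marginal privacy under $P$ if, for every $i$, every $s\in\mathcal X_i$ and every set $O$ of outputs,
$$\big|\Pr[Y\in O\mid X_i=s]-\pi(O)\big|\le\epsilon\,\pi(O)+\delta .$$

We use this notion because the established ones imply it.

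**Proposition 1.**

(a) *Suppose $A$ has $(\epsilon,\delta)$-noiseless privacy [3], that is, $\Pr[Y\in O\mid X_i=s]\le e^\epsilon\Pr[Y\in O\mid X_i=t]+\delta$ for all $i,s,t,O$. Then $A$ satisfies $(e^\epsilon-1,\delta)$-MP. In particular, $\epsilon$-DP implies $(e^\epsilon-1,0)$-MP.*

(b) *Suppose $A$ has $(\rho,\epsilon,\delta)$-differential privacy under sampling [14], with rate $\rho\le1/2$. Fix a population, and let $X_i$ indicate whether its $i$th tuple is sampled. As a function of $X$, the algorithm satisfies $\big(\frac{1-\rho}{\rho}(e^\epsilon-1),\frac\delta\rho\big)$-MP.*

*Proof.* For (a), average the hypothesis over $t$ for the upper bound, and over $s$ for the lower bound. For (b), let $p_s=\Pr[Y\in O\mid X_i=s]$. Then $p_0$ is the probability of $O$ when tuple $i$ is removed from the population. The hypothesis says that $p_0\le e^\epsilon\pi(O)+\delta$ and $\pi(O)\le e^\epsilon p_0+\delta$. Hence $|p_0-\pi(O)|\le(e^\epsilon-1)\pi(O)+\delta$. Finally, $|p_1-\pi(O)|=\frac{1-\rho}\rho|p_0-\pi(O)|$. ∎

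For example, the strongly-safe $k$-anonymization of [14] has $\epsilon=-\ln(1-\rho)$, so it satisfies $(1,\delta/\rho)$-MP.

### 2.3 Influence and Twins

Let $H$ be the space of tuples $v=(v_1,\dots,v_n)$ of functions $v_i:\mathcal X_i\to\mathbb R$ with $\mathbb E\,v_i(X_i)=0$. Put
$$v(x)=\sum_i v_i(x_i),\qquad v\cdot v'=\sum_i\mathbb E\,v_i(X_i)v_i'(X_i),\qquad |v|^2=v\cdot v .$$
For a random element $Z$ of $H$, write $\|Z\|^2=\mathbb E|Z|^2$. An *array* $\theta$ assigns an element $\theta_y\in H$ to each output $y$. With $Y\sim\pi$, put
$$\langle\theta,\theta'\rangle=\mathbb E\,\theta_Y\cdot\theta'_Y,\qquad \|\theta\|=\|\theta_Y\|,\qquad \|\theta\|_\infty=\max_{y,i,s}|\theta_{y,i}(s)| .$$

The *influence* of an algorithm is the array
$$\mu_{y,i}(s)=\frac{\Pr[Y=y\mid X_i=s]}{\pi(y)}-1=\frac{\Pr[X_i=s\mid Y=y]}{P_i(s)}-1 .$$
The same formula defines the influence of any variable jointly distributed with $X$. The condition $(\epsilon,0)$-MP says exactly that $\|\mu\|_\infty\le\epsilon$.

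A utility is *additive* if it has the form $\sum_iU_i(y,x_i)$. It can then be written as $c(y)+u_y(x)$ for an array $u$. Its expectation is $\mathbb E\,c(Y)$ plus
$$\mathbb E\,u_Y(X)=\langle u,\mu\rangle. \tag{1}$$
We call (1) the *advantage*. It is the gain over drawing an output from $\pi$ without reading the data. The squared error of an answer $y$ to a vector of counting queries is additive too, apart from a term that does not involve $y$.

**Definition 3 (Twin).** An algorithm $B$ is a $\gamma$-twin of $A$ if $B(X)$ and $A(X)$ have the same distribution and, for every $i$, the pairs $(X_i,B(X))$ and $(X_i,A(X))$ are within total variation distance $\gamma$.

If all $|U_i|\le1$, the expected utilities of twins differ by at most $2n\gamma$. The cost of our twins grows only with $\log(1/\gamma)$, so one should think of $\gamma$ as, say, $n^{-10}$.

We use two forms of sampling.

- For i.i.d. records and $\beta=n/N$, the algorithm $A^\beta$ takes $N$ records. It applies $A$ to a uniformly random ordered sample of $n$ of them.
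- For general $P$, the algorithm $A_\beta$ takes $n$ records. It keeps each independently with probability $\beta$, replaces the others by fresh draws from their distributions, and applies $A$. Its influence is $\beta\mu$.

Both have output distribution $\pi$.

### 2.4 What Cannot Be Expected

**Proposition 2.**

(a) *Pairs of records cannot be matched with a budget proportional to $\epsilon$.*

(b) *There is an $(O(n^{-1/2}),0)$-MP algorithm whose $n^{-2}$-twins all need budget at least $\frac12\ln n-O(1)$.*

(c) *A differentially private twin must in general depend on $P$.*

*Proof.* (a) For uniform bits, $A(X)=X_1\oplus X_2$ satisfies $(0,0)$-MP. The output of $A_\beta$ equals $X_1\oplus X_2$ with probability $(1+\beta^2)/2$. For an $\epsilon'$-DP algorithm this probability is at most $e^{\epsilon'}/(1+e^{\epsilon'})$.

(b) Let $n$ be odd, let the records be uniform signs, and let $A$ output the sign of $S=\sum_iX_i$. Its influence has magnitude $\Pr[S-X_1=0]=O(n^{-1/2})$. Let $B$ be an $\epsilon'$-DP $\gamma$-twin. Neighbors $x,x'$ with sums $1,-1$ satisfy $\Pr[B(x)=-1]+\Pr[B(x')=1]\ge e^{-\epsilon'}$. Averaging over such pairs gives
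$$2n\gamma\ge\mathbb E|S|-\mathbb E[B(X)S]\ge2e^{-\epsilon'}\Pr[S=1]=\Omega(e^{-\epsilon'}n^{-1/2}).$$

(c) Let the records be uniform on a $d$-dimensional subspace $V$ of $\mathbb F_2^{2d}$. For every $V$, the output $X_1\oplus X_2$ satisfies $(0,0)$-MP and is uniform on $V$. A fixed $\epsilon'$-DP algorithm $B$ on $N$ records has $\Pr[B(x)=y]\le e^{\epsilon'N}\Pr[B(0,\dots,0)=y]$. For uniformly random $V$, its output therefore lies in $V\setminus\{0\}$ with probability at most $e^{\epsilon'N}2^{-d}$. This tends to zero as $d$ grows. ∎

## 3. Marginal Privacy Meets Differential Privacy

We first identify a property that the influence of a marginally private algorithm must have. We then show that arrays with this property can be produced under differential privacy.

### 3.1 An Analysis of Influence

We write $I$ for mutual information, in nats.

**Lemma 3.** *If a finite-valued variable $Z$ has influence $\nu$, then*
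$$\mathbb E\sum_{i,s}P_i(s)\min\{\nu_{Z,i}(s),1\}^2\le3I(X;Z).$$

*Proof.* Let $\varphi(t)=(1+t)\ln(1+t)-t$. Then $I(X_i;Z)=\mathbb E\sum_sP_i(s)\varphi(\nu_{Z,i}(s))$, and $\varphi(t)\ge\min\{t,1\}^2/3$ for $t\ge-1$. Independence of the records gives $\sum_iI(X_i;Z)\le I(X;Z)$. ∎

A *summary* of $Y$ is a finite-valued variable $W$ obtained from $Y$ by a randomized map. For $\tau>0$, define the seminorm
$$\|\theta\|_\tau=\sup_W\frac{\|\mathbb E[\theta_Y\mid W]\|}{\sqrt{I(W;Y)+\tau}},$$
where $W$ ranges over all summaries. It is small when predicting much of $\theta_Y$ takes much information about $Y$.

**Lemma 4.** *Let $A$ satisfy $(\epsilon,\delta)$-MP with $\epsilon\le1$, and let $\mu$ be its influence. There is an array $\mu^\circ$ with $\mathbb E|\mu_{Y,i}(s)-\mu^\circ_{Y,i}(s)|\le4\delta$ for all $i,s$, and*
$$\|\mu^\circ\|_\infty\le2\epsilon,\qquad\|\mu^\circ\|\le\sqrt n,\qquad\|\mu^\circ\|_\tau\le2\ \text{ for all }\tau\ge n\delta .$$

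*Proof.* Let $c$ be $\mu$ with every entry clipped to $[-\epsilon,\epsilon]$. Apply Definition 2 to the sets $\{y:\mu_{y,i}(s)>\epsilon\}$ and $\{y:\mu_{y,i}(s)<-\epsilon\}$. This gives $\mathbb E|\mu_{Y,i}(s)-c_{Y,i}(s)|\le2\delta$. Obtain $\mu^\circ_{y,i}$ from $c_{y,i}$ by subtracting its $P_i$-mean. Centering does not increase mean squares, and it at most doubles the other two bounds. Only the seminorm remains.

A summary $W$ has influence $\mathbb E[\mu_Y\mid W]$. For $|p|\le1$ and $q\ge-1$ we have $p^2\le\min\{q,1\}^2+2|p-q|$. Apply this to corresponding entries $p$ of $\mathbb E[c_Y\mid W]$ and $q$ of $\mathbb E[\mu_Y\mid W]$. Lemma 3 and data processing give
$$\|\mathbb E[\mu^\circ_Y\mid W]\|^2\le3I(X;W)+4n\delta\le4\big(I(W;Y)+\tau\big).\qquad∎$$

### 3.2 Towards a Prescribed Influence

Our building block is an exponential mechanism [18], reweighted so that its output distribution is exactly $\pi$.

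**Definition 4 (Tilted algorithm).** Let $\theta$ be an array and $W$ a summary, and write $\pi(y\mid w)$ for the conditional distribution of $Y$. The tilted algorithm draws $w$ from the distribution of $W$, without reading the data. It then outputs $y$ with probability
$$p(y\mid x,w)=\pi(y\mid w)\exp\big(\theta_y(x)+b(w,y)-F(w,x)\big). \tag{2}$$
The functions $b,F$ are chosen so that $\sum_yp(y\mid x,w)=1$ and $\mathbb E\,p(y\mid X,w)=\pi(y\mid w)$.

Sinkhorn's theorem [21] says that a positive matrix can be scaled, by positive row and column factors, to have any positive row and column sums with equal totals. Applying it for each $w$, on the support of $\pi(\cdot\mid w)$, gives $b$ and $F$.

The influence of the tilted algorithm turns out to be $\theta$, minus an average of $\theta$, plus a second-order error. When $\|\theta\|_\tau$ is small, the average is much shorter than $\theta$, so we can repeat the construction on what is missing. The difficulty is that a short error can still have a large seminorm, which would stop the repetition. The summary $W$ prevents this. The error is uncorrelated with every function of $W$, and a minimax argument finds one mixture of summaries that works in all directions.

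**Theorem 5.** *Let $L\ge1$ be an integer and $\tau>0$. Suppose $\|\theta\|_\infty\le a\le1/(600L)$ and $\|\theta\|_\tau\le1/20$. Then there is an $8a$-DP algorithm with output distribution $\pi$ whose influence $m$ satisfies*
$$\|\theta-Lm\|\le\max\{2^{-L}\|\theta\|,\sqrt\tau\}.$$

The proof is in Appendix A.1.

### 3.3 Privacy of the Twins

Throughout this subsection,
$$0<\epsilon\le1,\qquad0<\gamma\le\tfrac12,\qquad0\le\delta\le\gamma^2/n,\qquad L=\lceil\log_2(n/\gamma)\rceil .$$

**Theorem 6.** *Let $A$ satisfy $(\epsilon,\delta)$-MP on $n$ i.i.d. records. If $\beta=n/N\le1/(1600L^2)$, then $A^\beta$ has a $\gamma$-twin that satisfies $16L\beta\epsilon$-DP.*

**Theorem 7.** *Let $A$ satisfy $(\epsilon,\delta)$-MP on $n$ independent records, and put $K=\max\{40L,\,1200\epsilon L^2\}$. If $\beta\le1/K$, then $A_\beta$ has a $\gamma$-twin that satisfies $16L\beta\epsilon$-DP.*

In both theorems the budget is less than $\epsilon$. When $\delta=0$, the proof also shows that the influences of the twins differ by at most $\gamma$ in $\|\cdot\|$.

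*Proof of both theorems.* The sampled algorithm has influence $T\mu$, for a linear map $T$ applied to each $\mu_y$.

- For $A_\beta$, the map is $Tv=\beta v$.
- For $A^\beta$, record $j$ lands in position $i$ with probability $1/N$. So $(Tv)_j=\frac1N\sum_{i\le n}v_i$ for each $j\le N$. By Cauchy–Schwarz, $|Tv|\le\sqrt\beta\,|v|$.

In both cases $|Tv|\le|v|/(40L)$, and $T$ multiplies $\|\cdot\|_\infty$ by at most $\beta$.

Take $\mu^\circ$ from Lemma 4, and put $\tau=\gamma^2$ and $\theta=L\,T\mu^\circ$. Since $T$ commutes with conditional expectation, $\|\theta\|_\tau\le1/20$. Also $\|\theta\|_\infty\le2L\beta\epsilon\le1/(600L)$. Theorem 5 gives a $16L\beta\epsilon$-DP algorithm with output distribution $\pi$ and
$$\|T\mu^\circ-m\|\le\max\{2^{-L}\sqrt n,\ \gamma/L\}\le\gamma .$$
The total variation distance for record $j$ is
$$\tfrac12\,\mathbb E\sum_sP_j(s)\big|(T\mu)_{Y,j}(s)-m_{Y,j}(s)\big|\le\tfrac12(\gamma+4\beta\delta)\le\gamma .$$
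If $\delta=0$, then $\mu^\circ=\mu$. ∎

Theorem 7 determines how well an additive task can be solved under differential privacy. Fix a finite set of outputs and a centered utility, meaning an array $u$, with $\|u\|_\infty\le1$. Let $V_{\rm DP}$ and $V_{\rm MP}$ be the largest values of $\mathbb E\,u_Y(X)$ under $\epsilon$-DP and $(\epsilon,0)$-MP. For arbitrary functions $g_{y,i}:\mathcal X_i\to\mathbb R$, let $\bar g_y\in H$ be their centered version, and put $|g_y|_1=\sum_i\mathbb E|g_{y,i}(X_i)|$.

**Corollary 8.** *We have $V_{\rm MP}/K-\gamma\sqrt n\le V_{\rm DP}\le2V_{\rm MP}$, and*
$$V_{\rm MP}=\inf_g\ \mathbb E\max_y\big[u_y(X)-\bar g_y(X)+\epsilon|g_y|_1\big].$$

*Proof.* The lower bound follows from Theorem 7 with $\beta=1/K$, from (1), and from $\|u\|\le\sqrt n$. An $\epsilon$-DP algorithm $A$ satisfies $(2\epsilon,0)$-MP. So $A_{1/2}$ satisfies $(\epsilon,0)$-MP and has half the advantage, which gives the upper bound.

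An algorithm satisfies $(\epsilon,0)$-MP exactly when $\mathbb E\,\bar g_Y(X)\le\epsilon\,\mathbb E|g_Y|_1$ for all $g$. By homogeneity in $g$,
$$V_{\rm MP}=\max_A\inf_g\mathbb E\big[u_Y(X)-\bar g_Y(X)+\epsilon|g_Y|_1\big],$$
where $A$ ranges over all algorithms. These form a compact convex set, and the expression is linear in $A$ and convex in $g$. By the minimax theorem [22] we may exchange the two operations. We then maximize separately for each input. ∎

Each $g$ certifies a limit on private algorithms. The part $\bar g$ is bounded through the correlation of the output with single records, as in fingerprinting arguments [6, 10]. The rest is bounded without using privacy. The corollary says that the best such certificate is always nearly tight.

### 3.4 Doing Without Sampling

By Proposition 2(b), high precision requires sampling. A fixed relative precision does not, and then the logarithms disappear too.

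**Theorem 9.** *Let $0<\eta\le1$ and $\epsilon\le\eta^3/320$. Let $A$ satisfy $(\epsilon,0)$-MP and have influence $\mu$. Then there is a $(64\epsilon/\eta^2)$-DP algorithm with the same output distribution whose influence $m$ satisfies $\|m-\mu\|\le\eta\|\mu\|$.*

The proof is in Appendix A.2. For $\|u\|_\infty\le1$, the advantage of $A$ is at most $\epsilon n$, and Theorem 9 loses at most $\eta\epsilon n$ of it. Theorem 7 is needed when the advantage is a small fraction of $\|u\|\|\mu\|$, as can happen for a utility that concerns a small group.

### 3.5 Remarks on the Results

**Composition.** Two marginally private outputs may jointly reveal a record. Twins of $k$ such algorithms can all be released on the same data, together with any other differentially private queries, and the budgets add. The guarantee holds on every dataset. If the curator is wrong about $P$, utility may suffer but privacy does not.

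**Statistical information.** Suppose the common distribution of the records lies in a smooth one-parameter family with score $f$. At that distribution, an output with influence $\mu$ has Fisher information $\mathbb E\big((f,\dots,f)\cdot\mu_Y\big)^2$. This is the same for $A$ and $A^\beta$. For $\delta=0$, the twin in Theorem 6 changes its square root by at most $\gamma\sqrt{N\,\mathbb Ef^2}$. So $O(n\log^2n)$ records under differential privacy give the Fisher information of $n$ records under marginal privacy, for all such families at once.

**Scope.** The twin protects $X$ and treats the description of $A$ and $P$ as public. In the setting of Proposition 1(b), it protects membership in the sample of a public population. Our theorems assert existence. We do not claim that twins can be computed efficiently, and we have not optimized the constants.

## 4. Related Work

Privacy derived from randomness in the data was studied by Duan [8], Li, Qardaji and Su [14], and Bhaskar et al. [3]. Bassily et al. [1], Kifer and Machanavajjhala [12], and Leung and Lui [13] gave general frameworks. These works define notions and analyze particular algorithms. Privacy against *all* product distributions is known to coincide with differential privacy [12, 15], because that family includes adversaries who know every other record. We assume privacy under one distribution only. To our knowledge, no general bound on the resulting gain in utility was known.

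Blanc, Pires and Pitassi [4], building on Bun et al. [5], show that any privacy measure obeying four axioms is equivalent to approximate differential privacy for statistical tasks, with polynomial overhead in sample size. One axiom is strong composition, which marginal privacy lacks. Our results need no composition, give pure differential privacy, and have polylogarithmic overhead. Theirs cover unknown distributions, which Proposition 2(c) rules out under our hypothesis. Voitovych et al. [24] show, for certain convex optimization problems, that accuracy beyond the differentially private rate forces records to be traceable. Corollary 8 is a statement of a similar kind for all centered additive tasks under a fixed product distribution.

The form of our statement is borrowed from mechanism design. Manelli and Vincent [17] and Gershkov et al. [11] replace a Bayesian incentive compatible mechanism by a dominant strategy one that looks the same to each single agent. As in [11], our proof of Theorem 9 obtains the new mechanism by convex minimization.

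Bounding selection bias by mutual information goes back to Russo and Zou [20]. Liu [16] and van Handel [23] show that a centered subgaussian vector, scaled by a constant, is a conditional expectation of a Gaussian vector. Theorem 5 is a relative of this fact in which the coupling must be differentially private, although its proof does not use their results. The formula in Corollary 8 resembles the decomposition of Bednorz and Latała [2]. The averaging of copies in Lemma 10 is Maurey's method [19]. For the standard facts about mutual information, see [7].

## 5. Conclusions

For independent records with a known distribution, and for additive utilities, the adversary's uncertainty is worth at most a polylogarithmic factor. After sampling, whatever a marginally private algorithm does for each single respondent can also be done under pure differential privacy, and hence in a form that composes.

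Two questions remain. We do not know whether the logarithms in Theorems 6 and 7 can be replaced by constants, as they can in Theorem 9. We also do not know which efficient algorithms have efficient twins.

## Appendix A. Proofs

### A.1 Proof of Theorem 5

We first describe the seminorm by linear tests. Let $\mathcal U$ be the set of arrays of the form $u_y=\mathbb E[v(W)\mid Y=y]$, where $W$ is a summary, $v$ takes values in $H$, and
$$\|v(W)\|^2\big(I(W;Y)+\tau\big)\le1 .$$

**Lemma 10.**

(a) *The set $\mathcal U$ is convex, and $\|\theta\|_\tau=\sup_{u\in\mathcal U}\langle u,\theta\rangle$.*

(b) *For every $u\in\mathcal U$ and $h>0$, there are a summary $W'$ and a function $g$ with $I(W';Y)\le h$ and $\|u_Y-g(W')\|^2\le2/h$.*

(c) *Suppose $Y$ and $Y'$ both have distribution $\pi$, and $\theta'_y=\mathbb E[\theta_{Y'}\mid Y=y]$. Then $\|\theta'\|_\tau\le\|\theta\|_\tau$ and $\|\theta'\|_\infty\le\|\theta\|_\infty$.*

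*Proof.* (a) The formula follows from $\langle u,\theta\rangle=\mathbb E\big[v(W)\cdot\mathbb E[\theta_Y\mid W]\big]$ by optimizing over $v$.

For convexity, let $u^k$ be represented by $(W_k,v_k)$, and let $\lambda_k>0$ be finitely many weights with sum 1. Put
$$J_k=I(W_k;Y)+\tau,\qquad C=\sum_k\lambda_k/J_k,\qquad q_k=\lambda_k/(CJ_k).$$
Draw $k$ with probability $q_k$, independently of $Y$. Set $W=(k,W_k)$ and $v(W)=CJ_kv_k(W_k)$. Then $\mathbb E[v(W)\mid Y]=\sum_k\lambda_ku^k_Y$. Moreover,
$$I(W;Y)+\tau=\sum_kq_kJ_k=1/C,\qquad\|v(W)\|^2\le C^2\sum_kq_kJ_k=C .$$

(b) Let $(W,v)$ represent $u$, and put $J=I(W;Y)+\tau$. If $J>h$, take $W'$ constant and $g=0$, since $\|u\|^2\le1/J$. Otherwise let $W'$ consist of $k=\lfloor h/J\rfloor\ge h/(2J)$ copies of $W$ that are independent given $Y$. Let $g$ be the average of $v$ over the copies. Conditional independence gives $I(W';Y)\le kJ\le h$ and $\|u_Y-g(W')\|^2\le1/(kJ)\le2/h$.

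(c) Generate a summary $W$ from $Y$ alone. It is then also a summary of $Y'$, with $I(W;Y')\le I(W;Y)$ and $\mathbb E[\theta'_Y\mid W]=\mathbb E[\theta_{Y'}\mid W]$. This proves the first bound. The second holds because $\theta'$ is an average of $\theta$. ∎

Now run the tilted algorithm on $X\sim P$. The pair $(W,Y)$ has its original distribution, and $W$ is independent of $X$. Define
$$\bar\theta=\mathbb E[\theta_Y\mid W,X],\qquad(Q\theta)_y=\mathbb E[\bar\theta\mid Y=y].$$
Equivalently, $(Q\theta)_y=\mathbb E[\theta_{Y'}\mid Y=y]$, where $Y'$ is a second output drawn independently given $(W,X)$. So Lemma 10(c) applies to $Q\theta$.

**Lemma 11.** *Suppose $\|\theta\|_\infty\le a\le1/8$.*

(a) *The tilted algorithm satisfies $4a$-DP, even if $W$ is released.*

(b) *$I(X;Y\mid W)\le3\|\theta\|^2$.*

(c) *Its influence is $m=\theta-Q\theta+\xi$, where $\xi_y=\mathbb E[\Xi\mid Y=y]$. Here $\Xi$ is an $H$-valued function of $(W,Y)$ whose entries are at most $32a^2$ in absolute value, and*
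$$\mathbb E[\Xi\mid W]=0,\qquad\|\Xi\|\le10a\|\theta\| .$$

*Proof.* (a) Changing one record changes each $\theta_y(x)$ by at most $2a$. It therefore changes the normalizer $F(w,x)$ by at most $2a$.

(b) Let $M$ be the influence of the pair $(W,Y)$, viewed as a random element of $H$. By (a), its entries are at most $e^{4a}-1\le1$. Put $J=I(X;Y\mid W)=I(X;W,Y)$. Lemma 3 gives $\|M\|^2\le3J$. By (2),
$$J=\mathbb E\big[\theta_Y(X)+b(W,Y)-F(W,X)\big].$$
Let $X'\sim P$ be independent of $(W,Y)$. Then $\exp\big(\theta_Y(X')+b(W,Y)-F(W,X')\big)$ has mean 1, and $\theta_Y(X')$ has mean 0. Since $(W,X')$ is distributed as $(W,X)$, Jensen's inequality gives $\mathbb E[b(W,Y)-F(W,X)]\le0$. Hence
$$J\le\mathbb E\,\theta_Y(X)=\mathbb E\,\theta_Y\cdot M\le\|\theta\|\sqrt{3J}.$$

(c) Fix $w$, $x$, an index $i$, and $s\in\mathcal X_i$. Let $x^s$ be $x$ with record $i$ replaced by $s$. Write $\mathbb E_*$ for the average over $y\sim p(\cdot\mid x,w)$. Put
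$$d_y=\theta_{y,i}(s)-\theta_{y,i}(x_i),\qquad z_y=d_y-\mathbb E_*d,\qquad \sigma^2=\mathbb E_*z^2 .$$
Then $|z_y|\le4a\le1/2$ and $\sigma^2\le\mathbb E_*d^2\le4a^2$. By (2),
$$R_y:=\frac{p(y\mid x^s,w)}{p(y\mid x,w)}=\frac{e^{z_y}}{\mathbb E_*e^z}.$$
We have $1+z_y\le e^{z_y}\le1+z_y+z_y^2$, and so $1\le\mathbb E_*e^z\le1+\sigma^2$. Thus the remainder $D_y=R_y-1-z_y$ lies between $-2\sigma^2$ and $z_y^2$. It follows that
$$|D_y|\le16a^2,\qquad\mathbb E_*D^2\le\mathbb E_*z^4+4\sigma^4\le32a^2\,\mathbb E_*d^2. \tag{3}$$

Now evaluate these quantities at the random point $(W,X,Y)$. The records are independent, so $X^s$ has the distribution of $X$ given $X_i=s$. By Bayes' rule, $1+M_i(s)=\mathbb E[R\mid W,Y]$. Therefore
$$M_i(s)=\theta_{Y,i}(s)-\mathbb E[\bar\theta_i(s)\mid W,Y]+\mathbb E[D\mid W,Y]+(\text{a term not depending on }s).$$
As functions of $s$, the left side and the first two terms on the right have $P_i$-mean zero. Centering in $s$ thus gives
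$$M=\theta_Y-\mathbb E[\bar\theta\mid W,Y]+\Xi, \tag{4}$$
where $\Xi_i$ is the centered version of $s\mapsto\mathbb E[D\mid W,Y]$. By (3), its entries are at most $32a^2$ in absolute value.

Next, since $1+M_i(s)\le2$,
$$\sum_{i,s}P_i(s)\,\mathbb E\,d^2=\|\theta\|^2+\sum_i\mathbb E\,\theta_{Y,i}(X_i)^2\le3\|\theta\|^2 .$$
Conditional expectation and centering do not increase mean squares. So (3) gives $\|\Xi\|^2\le96a^2\|\theta\|^2$.

Since $W$ is independent of $X$, we have $\mathbb E[M\mid W]=0$. Also $\mathbb E[\theta_Y\mid W]=\mathbb E[\bar\theta\mid W]$. Hence (4) gives $\mathbb E[\Xi\mid W]=0$. Conditioning (4) on $Y$ gives the formula for $m$. ∎

**Lemma 12.** *Suppose $\|\theta\|_\infty\le a\le1/40$, $\|\theta\|_\tau\le1/10$, and $\|\theta\|^2\ge\tau$. Then some $4a$-DP algorithm with output distribution $\pi$ has influence $m$ with*
$$\|\theta-m\|\le\tfrac12\|\theta\|,\qquad\|\theta-m\|_\infty\le a+32a^2,\qquad\|\theta-m\|_\tau\le\|\theta\|_\tau+15a .$$

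*Proof.* The $4a$-DP algorithms with output distribution $\pi$ form a compact convex set, on which influence is an affine map. Let $\mathcal C$ be the set of their influences that satisfy the first two inequalities. It is compact and convex.

Fix $u\in\mathcal U$. By Lemma 10(b), there are a summary $W$ and a function $g$ with
$$I(W;Y)\le\|\theta\|^2,\qquad\|u_Y-g(W)\|\le\sqrt2/\|\theta\| .$$
Let $m$ be the influence of the tilted algorithm for $\theta$ and $W$. By Lemma 11(c), $\theta-m=Q\theta-\xi$.

The pair $(W,X)$ is a summary of $Y$. By the chain rule and Lemma 11(b), $I(W,X;Y)+\tau\le5\|\theta\|^2$. The definition of the seminorm now gives
$$\|Q\theta\|\le\|\bar\theta\|\le\tfrac{\sqrt5}{10}\|\theta\|\le\tfrac14\|\theta\| .$$
Also $\|\xi\|\le10a\|\theta\|\le\|\theta\|/4$, $\|Q\theta\|_\infty\le a$, and $\|\xi\|_\infty\le32a^2$. So $m\in\mathcal C$.

Because $\mathbb E[\Xi\mid W]=0$,
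$$|\langle u,\xi\rangle|=\big|\mathbb E\,(u_Y-g(W))\cdot\Xi\big|\le10\sqrt2\,a\le15a .$$
By Lemma 10(a) and (c), $\langle u,Q\theta\rangle\le\|\theta\|_\tau$. We have shown that
$$\sup_{u\in\mathcal U}\ \min_{m\in\mathcal C}\ \langle u,\theta-m\rangle\le\|\theta\|_\tau+15a .$$
Both sets are convex, $\mathcal C$ is compact, and the expression is affine in each argument. By the minimax theorem [22], one $m\in\mathcal C$ satisfies the bound for all $u\in\mathcal U$. By Lemma 10(a), this is the third inequality. ∎

*Proof of Theorem 5.* Put $\theta^0=\theta$ and $a_0=a$. For $j=0,\dots,L-1$, define an algorithm $B_j$ with influence $m^j$ as follows. If $\|\theta^j\|^2\ge\tau$, apply Lemma 12 to $\theta^j$ and $a_j$. Otherwise let $B_j$ ignore the data and draw from $\pi$, so that $m^j=0$. Put
$$\theta^{j+1}=\theta^j-m^j,\qquad a_{j+1}=a_j+32a_j^2 .$$
Since $aL\le1/600$, induction gives
$$\|\theta^j\|_\infty\le a_j\le a+128a^2j\le2a,\qquad\|\theta^j\|_\tau\le\tfrac1{20}+30aj\le\tfrac1{10}.$$
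So Lemma 12 applies whenever it is invoked, and every $B_j$ satisfies $8a$-DP. Each step at least halves the norm until it falls below $\sqrt\tau$. Hence $\|\theta^L\|\le\max\{2^{-L}\|\theta\|,\sqrt\tau\}$.

Let $B$ run $B_j$ for a uniformly random $j$. It satisfies $8a$-DP and has output distribution $\pi$. Its influence is $m=\frac1L\sum_jm^j$, so $\theta-Lm=\theta^L$. ∎

### A.2 Proof of Theorem 9

Put $\lambda=8/\eta^2$. Among joint distributions $q$ of $(X,Y)$ with marginals $P$ and $\pi$, take one that minimizes
$$I(X;Y)+\tfrac\lambda2\|\mu-m\|^2,$$
where $m$ is the influence of $Y$ under $q$. Put $r=\mu-m$. Comparison with the product distribution gives $\|r\|\le\|\mu\|$, and so $\|m\|\le2\|\mu\|$.

The minimizer is positive everywhere. Otherwise, mixing in the product distribution with a small weight $t$ would change the objective by $c\,t\ln t+O(t)<0$ for some $c>0$. The Lagrange conditions therefore give
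$$q(x,y)=P(x)\pi(y)\exp\big(\theta_y(x)+b(y)-F(x)\big),\qquad\theta=\lambda r .$$
This is a tilted algorithm with a constant summary.

**Privacy.** Fix $i$ and $s,t\in\mathcal X_i$. Let $y$ maximize $\theta_{y,i}(s)-\theta_{y,i}(t)$. Changing record $i$ from $t$ to $s$ multiplies the weight of $y$ by at least as much as any other weight. So it does not decrease the probability of $y$, whatever the other records are. Hence $m_{y,i}(s)\ge m_{y,i}(t)$, and
$$\theta_{y,i}(s)-\theta_{y,i}(t)\le\lambda\big(\mu_{y,i}(s)-\mu_{y,i}(t)\big)\le2\lambda\epsilon .$$
By the choice of $y$, the bound $2\lambda\epsilon$ holds for every output. Each $\theta_{y,i}$ is centered, so $\|\theta\|_\infty\le a:=2\lambda\epsilon\le\eta/20$. Lemma 11(a) gives budget $4a=64\epsilon/\eta^2$.

**Accuracy.** Let $q'$ be any joint distribution with marginals $P$ and $\pi$. Expanding $\mathrm{KL}(q'\|q)\ge0=\mathrm{KL}(q\|q)$ gives
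$$\mathbb E_{q'}\theta_Y(X)-I_{q'}(X;Y)\le\mathbb E_q\theta_Y(X)-I_q(X;Y). \tag{5}$$
Construct $q'$ by the following chain. Let $Y=A(X)$, draw $X'$ from $q$ given $Y$, and draw $Y'$ from $q$ given $X'$. Take $q'$ to be the distribution of $(X,Y')$.

The pair $(X',Y')$ has distribution $q$, so data processing gives $I(X;Y')\le I_q(X;Y)$. By (1), $\mathbb E\,\theta_{Y'}(X)=\langle Q\theta,\mu\rangle$. Thus (5) gives $\langle Q\theta,\mu\rangle\le\langle\theta,m\rangle$. With Lemma 11(c),
$$\lambda\|r\|^2=\langle\theta,\mu-m\rangle\le\langle\theta-Q\theta,\mu\rangle=\langle m-\xi,\mu\rangle\le\big(2\|\mu\|+10a\lambda\|r\|\big)\|\mu\| .$$
Dividing by $\lambda$ gives
$$\|r\|^2\le\tfrac{\eta^2}4\|\mu\|^2+\tfrac\eta2\|r\|\|\mu\|,$$
which implies $\|r\|\le\eta\|\mu\|$. ∎
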